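# Counting Linear Extensions from a Single Sample by Quantum Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study approximate counting of the linear extensions of an $n$-element partial order on a quantum computer. The reduction of Talvitie, Niinimäki, and Koivisto reaches relative error $\epsilon$ by running Markov chains $O(\epsilon^{-2}n^2\log^2 n)$ times. We show that one run suffices: given a single almost uniform linear extension, a quantum algorithm completes the count in time $\tilde O(n^{3/2}/\epsilon)$. Including the cost of that sample gives the unconditional bound $\tilde O(n^{3/2}(\sqrt h+1/\epsilon))$ for orders of height $h$, and hence $\tilde O(n^2+n^{3/2}/\epsilon)$ for all orders. Even at height two, and even with the sample given, quantum algorithms need $\Omega(n^{3/2})$ queries to the order and classical algorithms need $\Omega(n^2)$.

## 1 Introduction

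Many inference tasks come down to estimating the size of a set that is too large to list. The standard method writes the size as a product of probabilities and estimates each factor by simulating a Markov chain. A better chain makes each sample cheaper, but the number of samples typically remains quadratic both in the instance size and in the inverse of the relative error $\epsilon$.

Linear extensions are a case in point. Counting them is #P-complete [Brightwell and Winkler, 1991], while randomized approximation takes polynomial time [Dyer *et al.*, 1991]. Talvitie *et al.* [2017, Theorem 1] proved that time $O(\epsilon^{-2}ITn^2\log^2 n)$ suffices for an $n$-element order. Their hypothesis is that every extension of the order has a chain, with transition time $I$, that gets the probabilities of all ordered pairs nearly right in $T$ steps. Adjacent swaps then give time $\tilde O(n^5/\epsilon^2)$, where $\tilde O$ hides powers of $\log(n/\epsilon)$. The best published bound, $\tilde O(n^4/\epsilon^2)$, is due to Wang [2026], who showed that the random-to-random chain of Ayyer *et al.* [2017] mixes in $O(n\log n)$ steps. Even an ideal chain with $IT=1$ would leave the cost of the reduction at $n^2/\epsilon^2$.

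Quantum algorithms offer a way past this limit. The count is a multiple of the volume of a polytope, and quantum volume estimation has advanced quickly [Chakrabarti *et al.*, 2023; Cornelissen *et al.*, 2026]. The algorithm of Zhang [2026] makes $\tilde O(n^{5/2}+n^{3/2}/\epsilon)$ membership queries. However, one such query concerns up to $n^2$ constraints of the order, and the bound excludes the computation between queries. We are not aware of an earlier quantum algorithm designed for linear extensions.

Our starting point is the following observation. Pin every coordinate of a random point of the polytope, and release the coordinates in random batches of geometrically decreasing size. A batch of size $q$ can be released in about $\sqrt q$ annealing steps. Meanwhile about $q$ other coordinates are still pinned, so a transition of a suitable chain displaces only about $n/q$ elements. Quantum search finds these in time $\sqrt{n\cdot n/q}$, and a quantum walk needs about $\sqrt n$ transitions. The product of the three factors is $n^{3/2}$, whatever the value of $q$.

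We develop this observation into three results. First, we count in total time $\tilde O(n^{3/2}/\epsilon)$ from one sample (Theorem 1). Second, we remove all hypotheses and obtain time $\tilde O(n^{3/2}(\sqrt h+1/\epsilon))$ at height $h$ (Theorem 2). Third, we show that the exponent $3/2$ is optimal and that no classical algorithm attains it (Proposition 1). The algorithms require a quantum computer; we claim no new classical upper bound.

## 2 Preliminaries

Let $P$ be a partial order on $[n]$, $n\ge2$, and let $\Omega$ be its set of linear extensions. We write $a\prec b$ if $a$ strictly precedes $b$ in $P$; then $b$ is a *successor* of $a$, and $a$ is a *predecessor* of $b$. The *height* of $P$ is the largest size of a totally ordered subset. An *$(\epsilon,1/4)$-approximation* of a number is a random variable that is within a factor $1+\epsilon$ of it with probability at least $3/4$.

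Throughout,
$$\ell:=\lceil\ln^2(n/\epsilon)\rceil,\qquad \delta:=e^{-\ell}.$$
A quantity is *negligible* if it is at most $(n/\epsilon)^{C}\delta^{c}$ for absolute constants $C,c>0$. Square roots and polynomial multiples of negligible quantities are negligible. We write $a\approx b$ if $|a/b-1|$ is negligible. By decreasing $\epsilon$ by a constant factor, we may assume that $\ell$ exceeds any fixed constant.

### 2.1 Paths in the Order Polytope

The *order polytope* $\mathcal O:=\{x\in(0,1)^n : x_a<x_b \text{ whenever } a\prec b\}$ has volume $|\Omega|/n!$. A uniform point of $\mathcal O$ is obtained by sorting $n$ independent uniform numbers and assigning them along a uniform linear extension [Stanley, 1986].

**Definition 1 (Trail and Path).** *Let $x\in\mathcal O$ and $v\in[n]$, with the values $x_u$, $u\ne v$, distinct. Starting from $v$, step repeatedly to the successor of least value, and in the other direction to the predecessor of greatest value. The resulting sequence $v_1\prec\dots\prec v_d$ is the* trail *of $(x,v)$. Let $b_1<\dots<b_{d-1}$ be the values of its elements other than $v$, and put $b_0=0$, $b_d=1$. For $t\in(b_{j-1},b_j)$, let $v(t):=v_j$, and obtain $\gamma(t)$ from $x$ by giving $v_1,\dots,v_d$ the values*
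$$b_1,\dots,b_{j-1},\,t,\,b_j,\dots,b_{d-1}.$$
*The curve $\gamma$, extended by continuity, is the* path *of $(x,v)$.*

Thus $v_j$ moves up until it meets $v_{j+1}$, which then takes over. For $t\notin\{b_0,\dots,b_d\}$, the point $\gamma(t)$ lies in $\mathcal O$, and the pair $(\gamma(t),v(t))$ has the same trail and path as $(x,v)$. Indeed, the trail does not depend on the value of the moving element, and just after $t$ passes $b_j$, the predecessor of $v_{j+1}$ of greatest value is $v_j$.

These paths are the continuous form of promotion used by Wang [2026], and they resemble the event chains of Bernard *et al.* [2009]. We need the following fact [Wang, 2026, Lemma 2.1]: if $(x,v)$ is uniform on $\mathcal O\times[n]$, then $x_v$ is uniform on $(0,1)$ and independent of the path.

### 2.2 Quantum Tools

We use the usual quantum random-access model, in which a query "is $a\prec b$?" can be made in superposition in unit time. A sparsely used, zero-initialized memory with $\tilde O(1)$-bit addresses can be simulated compactly with overhead $\tilde O(1)$ [Buhrman *et al.*, 2022]. Real numbers are kept to $\tilde O(1)$ digits. The following tools have negligible error and can be run coherently, with their workspace restored.

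*Search* [Dürr and Høyer, 1996]. The first of $d$ items that passes a test, or the absence of one, is found with $\tilde O(\sqrt d)$ tests.

*State preparation* [Grover and Rudolph, 2002]. Suppose the interval sums of weights $w_1,\dots,w_M\ge0$ are computable in time $t$, and $\log M=\tilde O(1)$. Then the state proportional to $\sum_j\sqrt{w_j}\,|j\rangle$ can be prepared in time $\tilde O(t)$.

*Phase detection* [Szegedy, 2004; Magniez *et al.*, 2011]. Let $\Pi_1,\Pi_2$ be projectors and $\tau\ge2$. There is a circuit, using $\tilde O(\sqrt\tau)$ controlled reflections about their ranges, that fixes the intersection of the ranges. Within the range of $\Pi_1$, it negates the span of the eigenvectors of $\Pi_1\Pi_2\Pi_1$ with eigenvalues at most $1-1/\tau$.

*Linear combinations* [Berry *et al.*, 2015]. Let $U$ be unitary and $\sum_{|j|\le d}|a_j|\le d+1$, with $d=\tilde O(1)$. Suppose $\sum_j a_jU^j$ acts on a $U$-invariant subspace as a scalar negligibly far from $\omega$, where $|\omega|=1$. Then controlled multiplication by $\omega$ on that subspace takes $O(d^2)$ controlled applications of $U^{\pm1}$, together with $\tilde O(1)$ gates on control and auxiliary qubits.

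## 3 Counting from a Single Sample

Our main result replaces the many samples of the classical reduction by one.

**Theorem 1.** *Let $P$ be a partial order on $[n]$ and $0<\epsilon\le1/2$. Given one random linear extension whose distribution is within total variation distance $1/10$ of uniform, a quantum algorithm computes an $(\epsilon,1/4)$-approximation of $|\Omega|$ in time $\tilde O(n^{3/2}/\epsilon)$.*

Generating the sample adds a term that has no polynomial dependence on $1/\epsilon$.

**Theorem 2.** *For every partial order on $[n]$ of height $h$ and every $0<\epsilon\le1/2$, a quantum algorithm computes an $(\epsilon,1/4)$-approximation of $|\Omega|$ in time*
$$\tilde O\big(n^{3/2}(\sqrt h+1/\epsilon)\big).$$

We construct the annealing schedule in this section, analyze a Markov chain for each of its distributions in Section 4, and finish both proofs in Section 5. Until then we assume that the sample is exactly uniform.

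### 3.1 The Release Schedule

The schedule is a variant of Gaussian cooling [Cousins and Vempala, 2018]. Its distributions are posteriors of the sample given noisy observations, as in stochastic localization [El Alaoui and Montanari, 2022].

Turn the sample into a uniform point $y\in\mathcal O$. Independently draw a standard Gaussian vector $\xi\in\mathbb R^n$ and a uniform permutation of $[n]$. For *widths* $r_1,\dots,r_n>0$, define
$$\eta_v(x):=\xi_v+\frac{x_v-y_v}{r_v},\qquad G(x):=\exp\big(-\|\eta(x)\|_2^2/2\big).$$

Let $S_j$ consist of the first $\lfloor n/2^j\rfloor$ elements of the permutation. There are *stages* $j=1,\dots,\lfloor\log_2n\rfloor+1$. In stage $j$:

- the elements of $S_j$ are *pinned* and have width $\delta$;
- the elements outside $S_{j-1}$ have width $1/\delta$;
- the $q:=|S_{j-1}\setminus S_j|$ other elements have a common width, which grows geometrically from $\delta$ to $1/\delta$ in $\lceil\ell^3\sqrt q\,\rceil$ steps.

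At least $q-1$ elements are pinned. With the stage we associate the number
$$\lambda:=\min\{n+1,\lceil2\ell n/q\rceil\}.$$

Concatenating the stages gives functions $G_0,\dots,G_k$ with $k=\tilde O(\sqrt n)$. An index $i<k$ belongs to the stage containing the step from $i$ to $i+1$. Put $Z_i:=\int_{\mathcal O}G_i$, and let $\nu_i$ be the distribution on $\mathcal O$ with density $G_i/Z_i$. Call a point $x$ *separated* if the numbers $0,x_1,\dots,x_n,1$ are pairwise more than $\sqrt\delta$ apart.

**Lemma 1.** *Except with negligible probability over $y$, $\xi$, and the permutation, the following holds. The point $y$ is separated, $\|\xi\|_\infty\le\ell/2$, and for every $i$ a point $X\sim\nu_i$ satisfies, except with negligible probability:*

*(a) $\|\eta(X)\|_\infty\le\ell/2$;*

*(b) $X$ is separated;*

*(c) if $i<k$, then for every $v$, any $\lambda$ consecutive elements of the trail of $(X,v)$ include a pinned element.*

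*Proof.* Fix $i$ and the permutation, and put $\theta_v:=y_v-r_v\xi_v$, so that $\eta_v(x)=(x_v-\theta_v)/r_v$. By Bayes' rule, $\nu_i$ is the conditional distribution of $y$ given $\theta$. Hence $(X,\theta)$ is distributed as $(y,\theta)$. Averaged over all the randomness, $\eta(X)$ is therefore standard Gaussian, and $X$ is uniform on $\mathcal O$ and independent of the permutation.

It follows that (a) fails with probability at most $2ne^{-\ell^2/8}$, and (b) with probability at most $(n+2)^2\sqrt\delta$. The same bounds apply to $\xi$ and $y$. Property (c) is vacuous if $\lambda=n+1$. Otherwise $q\ge2$, so at least $q/2$ elements are pinned, and $\lambda$ given elements avoid them with probability at most $(1-q/(2n))^\lambda\le\delta$. Thus (c) fails with probability at most $n^2\delta$. Markov's inequality, applied to the conditional failure probabilities, and a union bound over $i$ complete the proof. □

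From now on we fix an outcome for which the conclusion of Lemma 1 holds.

### 3.2 Discretization and Consecutive Distributions

Let $M$ be the least power of two with $M\ge\delta^{-2}$. Divide $(0,1)^n$ into cubical *cells* of side $1/M$. Let $\Gamma^n$ be the set of their midpoints, and let $\hat x$ be the midpoint of the cell containing $x$. For each $i$, choose an open box $B_i$ whose corner coordinates are multiples of $1/M$ and which satisfies
$$\{\|\eta\|_\infty\le\ell\}\subseteq B_i\subseteq\{\|\eta\|_\infty\le2\ell\}.$$
Let $\pi_i$ be the distribution proportional to $G_i$ on $\mathcal X_i:=\Gamma^n\cap\mathcal O\cap B_i$.

The open cell of any $z\in\mathcal X_i$ lies in $\mathcal O\cap B_i$. By Lemma 1(a,b), these cells carry all but a negligible part of $\nu_i$. On $B_i$ we have $|\partial_v\ln G_i|\le2\ell/\delta$, so $G_i(x)\approx G_i(\hat x)$. Consequently,
$$\pi_i(z)\approx\nu_i(\text{cell of }z)\ \text{ for all } z\in\mathcal X_i,\qquad M^{-n}\sum_{z\in\mathcal X_i}G_i(z)\approx Z_i. \tag{1}$$

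**Lemma 2.** *For each $i<k$ there is a set $A_i\subseteq\mathcal X_i\cap\mathcal X_{i+1}$ whose complement has negligible probability under both $\pi_i$ and $\pi_{i+1}$. On $A_i$, the function $\Lambda:=\ln(G_{i+1}/G_i)$ varies by at most $1/4$ and satisfies $|\Lambda|\le n\ell^2$.*

*Proof.* Let $\eta$ and $\eta'$ correspond to $i$ and $i+1$. They differ in $q$ coordinates, in which
$$\eta'_v=e^{-\Delta}\eta_v+(1-e^{-\Delta})\xi_v,\qquad 0<\Delta\le\frac{2}{\ell^2\sqrt q}.$$
Let $Q:=\{\|\eta\|_\infty\le\ell\}$. On $Q$ we also have $\|\eta'\|_\infty\le\ell$, so $Q\subseteq B_i\cap B_{i+1}$ and $|\Lambda|\le n\ell^2/2$ there. Conversely, $\|\eta'\|_\infty\le\ell/2$ implies $\|\eta\|_\infty\le\ell/2+(e^\Delta-1)\ell\le\ell$. By Lemma 1(a), the complement of $Q$ is negligible under both $\nu_i$ and $\nu_{i+1}$.

On $Q$, the $q$ nonzero partial derivatives of $\Lambda$ satisfy
$$|\partial\Lambda/\partial\eta_v|=|\eta_v-e^{-\Delta}\eta_v'|\le3\Delta\ell.$$
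Hence $\Lambda|_Q$ extends to a $(6/\ell)$-Lipschitz function $\tilde\Lambda$ of $\eta\in\mathbb R^n$. Under $\nu_i$, the vector $\eta$ is a standard Gaussian conditioned on a convex set. Gaussian concentration holds for such vectors [Caffarelli, 2000; Ledoux, 2001]: with $m:=\mathbb E_{\nu_i}\tilde\Lambda$,
$$\mathbb E_{\nu_i}e^{s(\tilde\Lambda-m)}\le e^{18s^2/\ell^2}\quad\text{for all real } s.$$
Thus $A:=\{x\in Q:|\Lambda-m|\le1/10\}$ has negligible complement under $\nu_i$. Moreover, by the Cauchy–Schwarz inequality,
$$\nu_{i+1}(Q\setminus A)\le\frac{\mathbb E_{\nu_i}[e^{\Lambda-m};\,Q\setminus A]}{\mathbb E_{\nu_i}[e^{\Lambda-m};\,A]}=O\big(\nu_i(Q\setminus A)^{1/2}\big),$$
which is negligible. Take $A_i:=\{\hat x: x\in A\cap\mathcal O \text{ is separated}\}$. Rounding changes $\Lambda$ negligibly, and the claim follows from Lemma 1(b) and (1). □

## 4 Markov Chains

In this section we fix an index $i<k$ and omit it from the notation.

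### 4.1 The Continuous Chain

Let $K:=\mathcal O\cap B$, and let $\mu$ be $\nu$ conditioned on $K$. Every coordinate of a path $\gamma$ is nondecreasing, so $\{t:\gamma(t)\in B\}$ is an interval. We call this part of the path its *segment*. From a state $x\in K$, the chain moves as follows:

> Draw $v$ uniformly from $[n]$. On the segment of $(x,v)$, draw $t$ with density proportional to $G(\gamma(t))$. Move to $\gamma(t)$.

Suppose $x\sim\mu$. By the fact quoted in Section 2.1, the transition resamples $(x,v)$ from its conditional distribution given the path. In particular, $\mu$ is stationary.

The next lemma extends Wang's variance inequality for the uniform distribution to our weights and boxes. Its proof adapts the method that Klartag [2009] used for unconditional convex bodies.

**Lemma 3.** *Let $X\sim\mu$ and let $X'$ be the next state. For every $F\in L^2(\mu)$,*
$$\operatorname{Var}_\mu F\le\tfrac12(1+4\ell^2)\,n\,\mathbb E\big(F(X)-F(X')\big)^2 .$$

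*Proof.* By density, we may assume that $F$ is smooth on $\mathbb R^n$ and has $\mu$-mean zero. We first construct a vector field $\Phi$ in the Sobolev space $H^1(K)^n$, with zero normal component on $\partial K$, such that
$$\operatorname{div}(G\Phi)=GF,\qquad \mathbb E_\mu\sum_v\big[(\partial_v\Phi_v)^2+\Phi_v^2/r_v^2\big]\le\mathbb E_\mu F^2. \tag{2}$$

Take bounded convex domains $K_j\supseteq K$ with smooth boundaries that shrink to $K$. Let $c_j\to0$ be the $G$-weighted mean of $F$ on $K_j$. Let $u_j$ solve $\operatorname{div}(G\nabla u_j)=G(F-c_j)$ on $K_j$ with zero normal derivative. The weighted Reilly formula [Kolesnikov and Milman, 2017] states that
$$\int_{K_j}(F-c_j)^2G=\int_{K_j}\Big(\|\nabla^2u_j\|_{\mathrm{HS}}^2+\sum_v\frac{(\partial_vu_j)^2}{r_v^2}\Big)G+\int_{\partial K_j}\mathrm{II}(\nabla u_j,\nabla u_j)\,G .$$
The second fundamental form $\mathrm{II}$ is nonnegative by convexity. Hence the $H^1(K_j)$ norms of $\nabla u_j$ are bounded. A subsequence converges weakly on $K$ to a field $\Phi$ that satisfies the inequality in (2). For every smooth $\varphi$ on $\mathbb R^n$, the identity
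$$\int_{K_j}G\,\nabla u_j\cdot\nabla\varphi=-\int_{K_j}G(F-c_j)\varphi$$
passes to the limit, because the volume of $K_j\setminus K$ tends to zero. This gives both the equation in (2) and the boundary condition.

Now put
$$H(x,v):=G^{-1}\partial_v(G\Phi_v)=\partial_v\Phi_v-\eta_v\Phi_v/r_v .$$
Then $\sum_vH(x,v)=F(x)$. Below, expectations are over $x\sim\mu$ and a uniform $v$. Since $|\eta_v|\le2\ell$ on $K$, the Cauchy–Schwarz inequality and (2) give
$$n\,\mathbb EH^2\le(1+4\ell^2)\,\mathbb EF^2. \tag{3}$$

We claim that $H$ has conditional mean zero given the path. Each straight piece of a segment is a chord of $K$ in a coordinate direction. On almost every such chord, an $H^1$ function is absolutely continuous and its end values equal its boundary traces. So, on almost every segment, the function $t\mapsto(G\Phi_{v(t)})(\gamma(t))$ is piecewise absolutely continuous with derivative $GH$.

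The turn from $v_j$ to $v_{j+1}$ occurs on the facet $x_{v_j}=x_{v_{j+1}}$. There the boundary condition reads $\Phi_{v_j}=\Phi_{v_{j+1}}$, so the function has no jump. Each end of the segment lies on a facet orthogonal to the moving coordinate, where the function vanishes. Thus $GH$ integrates to zero along the segment, as claimed.

Let $\bar F$ be the conditional mean of $F$ given the path. Then
$$\mathbb EF^2=n\,\mathbb E[FH]=n\,\mathbb E[(F-\bar F)H].$$
The Cauchy–Schwarz inequality and (3) yield $\mathbb EF^2\le(1+4\ell^2)\,n\,\mathbb E(F-\bar F)^2$. Finally, $\mathbb E(F(X)-F(X'))^2=2\,\mathbb E(F-\bar F)^2$. □

### 4.2 The Truncated Chain

We next pass to the grid and forbid expensive transitions.

**Definition 2.** *A pair $(z,v)\in\mathcal X\times[n]$ is* regular *if the values $z_u$, $u\ne v$, are distinct and at most $\lambda+1$ elements move on its segment. The* class *of a regular pair consists of the pairs $(\gamma(t),v(t))$ on its segment with $t\in\Gamma\setminus\{b_1,\dots,b_{d-1}\}$. Every other pair forms a class by itself.*

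All members of the class of a regular pair are regular and have the same segment. Hence the classes partition $\mathcal X\times[n]$. From a state $z\in\mathcal X$, the truncated chain moves as follows:

> Draw $v$ uniformly from $[n]$. Draw $(z',v')$ from the class of $(z,v)$ with probability proportional to $G(z')$. Move to $z'$.

Its transition operator $D$ is the compression of a conditional expectation, so it is self-adjoint on $L^2(\pi)$ with spectrum in $[0,1]$. Truncation may destroy the spectral gap. However, bounded functions barely see the slow eigenspaces, and this is enough for a quantum walk, as observed by Zhang [2026].

**Lemma 4.** *There is a $\tau=O(n\ell^3)$ such that, for every $f:\mathcal X\to[-1,1]$, the projection of $f-\mathbb E_\pi f$ onto the eigenspaces of $D$ with eigenvalues above $1-1/\tau$ has negligible norm in $L^2(\pi)$.*

*Proof.* Put $F(x):=f(\hat x)$ if $\hat x\in\mathcal X$, and $F(x):=0$ otherwise. By (1), $\operatorname{Var}_\mu F$ and $\operatorname{Var}_\pi f$ differ negligibly. Apply Lemma 3 to $F$. At a negligible additive cost, we may restrict the expectation to the event that $X$ and $X'$ satisfy Lemma 1(b,c).

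Let $x\in K$ satisfy these two properties. Then $(\hat x,v)$ has the same trail as $(x,v)$. On the segment of $(\hat x,v)$, every moving element other than the first and the last travels a distance of at least $\sqrt\delta-1/M>4\ell\delta$. A pinned element cannot travel so far within $B$. By property (c), there are fewer than $\lambda$ such elements, and so $(\hat x,v)$ is regular.

Let $\gamma$ and $\hat\gamma$ be the paths of $(x,v)$ and $(\hat x,v)$. Suppose $t$ lies in a grid interval with midpoint $\hat t$ that contains none of $b_1,\dots,b_{d-1}$. Then $\gamma(t)$ rounds to $\hat\gamma(\hat t)$. The two points lie in $B$ together or not at all, and in the former case $G(\gamma(t))\approx G(\hat\gamma(\hat t))$. Hence the continuous chain selects this interval with at most twice the probability with which the truncated chain selects $\hat t$. The remaining intervals do not give a separated $X'$.

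Writing $\mathcal E(f):=\langle f,f-Df\rangle_\pi$, we conclude that
$$\operatorname{Var}_\pi f\le\sigma\,\mathcal E(f)+\beta,$$
where $\sigma=O(n\ell^2)$, $\beta$ is negligible, and neither depends on $f$. This applies also to $f_t:=D^tf$, which takes values in $[-1,1]$. Since $D$ has nonnegative spectrum,
$$\operatorname{Var}_\pi f_t-\operatorname{Var}_\pi f_{t+1}\ge\mathcal E(f_t)\ge(\operatorname{Var}_\pi f_t-\beta)/\sigma .$$
For $\tau:=\lceil\sigma\ell\rceil$ we get $\operatorname{Var}_\pi f_\tau\le\delta+\beta$. On the eigenspaces in question, $D^\tau$ has eigenvalues at least $(1-1/\tau)^\tau\ge1/4$. The projection therefore has norm at most $4\sqrt{\delta+\beta}$. □

### 4.3 The Quantum Walk

We store a state $z$ as an array together with a complete binary tree whose leaves are indexed lexicographically by $\Gamma\times[n]$. The leaves $(z_v,v)$ are marked, and each node holds the number of marks below it. This representation depends on $z$ alone. It allows us to change a value, compute the rank of an element, or find the element of a given rank in time $\tilde O(1)$.

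For $f:\mathcal X\to\mathbb C$, write
$$\psi:=\sum_z\sqrt{\pi(z)}\,|z\rangle,\qquad f\psi:=\sum_zf(z)\sqrt{\pi(z)}\,|z\rangle .$$

**Lemma 5.** *There is a circuit with running time $\tilde O(n\sqrt\lambda)$ that acts as the reflection about $\psi$, up to negligible error, on every vector $f\psi$ with $|f|\le1$.*

*Proof.* Append a register holding the uniform superposition over $v\in[n]$, and let $\Pi_1$ project that register onto this state. Let $\Pi_2$ project onto the span of the vectors $\sum_{(z,v)\in C}\sqrt{G(z)}\,|z,v\rangle$, where $C$ ranges over the classes. With the register appended, $\psi$ lies in both ranges, and $\Pi_1\Pi_2\Pi_1$ maps $f\psi$ to $(Df)\psi$. Apply Lemma 4 to the real and imaginary parts of $f$. Phase detection then gives the desired circuit with $\tilde O(\sqrt n)$ reflections.

Reflecting about the range of $\Pi_1$ takes time $\tilde O(1)$. It remains to reflect about the range of $\Pi_2$ in time $\tilde O(\sqrt{n\lambda})$.

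Given $(z,v)$, we test whether the values other than $z_v$ are distinct by searching over their adjacent ranks, in time $\tilde O(\sqrt n)$. We then follow the trail upwards for at most $\lambda+1$ elements. Each round searches the next $\lceil n/\lambda\rceil$ ranks for the first successor of the current element. A round either finds the next element of the trail or advances by $\lceil n/\lambda\rceil$ ranks. Hence a fixed number $O(\lambda)$ of rounds suffices, for a total time of
$$\tilde O\big(\lambda\sqrt{n/\lambda}\big)=\tilde O(\sqrt{n\lambda}).$$
We do the same downwards. Comparing the values found with the sides of $B$ decides regularity. For a regular pair it also yields a *description* of the segment, namely the moving elements and the values $b_j$ at its turns. We keep the regularity flag and the description, and uncompute everything else.

On an irregular pair the reflection is the identity. For a regular pair, the description is the same throughout the class. Given the description, we can reversibly replace $(z,v)$ by the number $t=z_v$ and the state $z$ with its moving elements erased, in time $\tilde O(\lambda)$. The members of a class now differ only in $t$. We reflect this register about the state proportional to $\sum_t\sqrt{G(\gamma(t))}\,|t\rangle$, and then undo the replacement and the computation of the description.

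That state can be prepared in time $\tilde O(\lambda)$. On each of the $O(\lambda)$ pieces of the segment, $G(\gamma(t))$ is a multiple of a Gaussian density. Replacing each weight by its average over the grid interval causes a negligible relative error, and it turns every interval sum into $O(\lambda)$ one-dimensional Gaussian integrals. Since $\lambda=O(\sqrt{n\lambda})$, the time bound follows. □

## 5 The Estimator

We now move through the states $\psi_0,\dots,\psi_k$ by quantum rejection sampling [Ozols *et al.*, 2013]. Along the way we add the logarithms of the acceptance probabilities into a single phase. This use of a shared phase register is due to Zhang [2026]. We give a version that needs only one copy of the state.

**Lemma 6.** *Let $i<k$, let $\rho:\mathcal X_i\to[1/8,7/8]$ be computable in time $\tilde O(n)$, and put $p:=\mathbb E_{\pi_i}\rho$. Given $\psi_i$, each of the following takes time $\tilde O(n\sqrt\lambda)$ and has negligible error:*

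*(i) multiplying $\psi_i$ by $p^{\mathrm is}$, for a given $s\in[0,1]$, under the control of another qubit;*

*(ii) estimating $p$ to within $0.01$ while retaining $\psi_i$;*

*(iii) replacing $\psi_i$ by $\sqrt{\rho/p}\,\psi_i$.*

*Proof.* Rotate a flag qubit according to $\rho(z)$ to obtain
$$\Psi:=\sqrt{1-\rho}\,\psi_i\,|0\rangle+\sqrt\rho\,\psi_i\,|1\rangle .$$
All operations below preserve the plane spanned by the two summands. Undoing the rotation maps any unit vector of this plane to $f_0\psi_i|0\rangle+f_1\psi_i|1\rangle$ with $|f_0|,|f_1|=O(1)$. Thus Lemma 5 provides the reflection about $\Psi$ with negligible error on the whole plane, also in the presence of auxiliary registers.

Let $U$ be the product of this reflection and the reflection about the subspace with flag $1$. On the plane, $U$ is a rotation with $\langle\Psi|U|\Psi\rangle=2p-1$. Hence $Y:=(U+U^{-1}-2)/4$ acts there as the scalar $p-1$. We have $|p-1|\le7/8$ and $\big|\binom{\mathrm is}{j}\big|\le1$. By the binomial series,
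$$\sum_{j=0}^{\ell}\binom{\mathrm is}{j}Y^j$$
acts as $p^{\mathrm is}$ up to negligible error. As a combination of $U^{-\ell},\dots,U^\ell$, it has coefficients of total modulus at most $\ell+1$. The linear combination tool, followed by undoing the rotation, gives (i).

For (ii), note that $\psi_i$ is an eigenvector of operation (i) with $s=1$, with eigenphase $\ln p\in[-2.1,-0.1]$. So $O(\ell)$ Hadamard tests estimate $p$ without disturbing the state.

For (iii), measure the flag of $\Psi$. Outcome $1$ leaves the desired state. After outcome $0$, measure the projector onto $\Psi$ and then the flag again, as in Marriott and Watrous [2005]. Each such round succeeds with probability $2p(1-p)\ge7/32$, so $O(\ell)$ rounds suffice. □

*Proof of Theorem 1.* Consider first the two ends of the schedule. At $i=0$ all widths are $\delta$. Since $y$ is separated and $\|\xi\|_\infty\le\ell/2$, we have $B_0\subseteq\mathcal O$. Thus $\pi_0$ is a product distribution, and $\psi_0$ can be prepared in time $\tilde O(n)$. Also $Z_0\approx Z_*:=\int_{\mathbb R^n}G_0$, an explicit Gaussian integral. At $i=k$ all widths are $1/\delta$, and therefore
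$$Z_k\approx e^{-\|\xi\|_2^2/2}\,|\Omega|/n!.$$

Suppose we hold $\psi_i$. For a real number $c$, let $\rho_c$ be $e^cG_{i+1}/G_i$ clipped to $[1/8,7/8]$, and let $p(c)$ be its mean under $\pi_i$. The function $p$ is nondecreasing and $1$-Lipschitz. By Lemma 2, it is below $1/4$ at $c=-n\ell^2-3$ and above $3/4$ at $c=n\ell^2+3$. Binary search with Lemma 6(ii) therefore finds, in $\tilde O(1)$ rounds, a number $c_i$ such that $p_i:=p(c_i)\in[0.45,0.55]$.

On $A_i$, the unclipped values differ by a factor of at most $e^{1/4}<1.3$. If one exceeded $7/8$, all would exceed $0.67$. If one were below $1/8$, all would be below $0.17$. Both cases contradict the range of $p_i$, so no clipping occurs on $A_i$. By Lemma 2 and (1),
$$p_i\approx e^{c_i}Z_{i+1}/Z_i .$$
Furthermore, $\sqrt{\rho_{c_i}/p_i}\,\psi_i$ is negligibly far from $\psi_{i+1}$, because these unit vectors are proportional on $A_i$ and negligible outside it. So Lemma 6(iii) advances the state. Telescoping gives, up to a negligible additive error,
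$$\ln|\Omega|=\ln n!+\tfrac12\|\xi\|_2^2+\ln Z_*-\sum_{i<k}c_i+\sum_{i<k}\ln p_i . \tag{4}$$

Only the last sum, $\Sigma\in[-k,0]$, is unknown. To estimate it, keep an extra register in the uniform superposition over $t\in\{0,\dots,N-1\}$, where $N=\Theta(k/\epsilon)$ is a sufficiently large power of two. Before advancing from $\psi_i$, multiply $|t\rangle\psi_i$ by $p_i^{\mathrm it/k}$. Bit $b$ of $t$ requires $\lceil2^b/k\rceil$ applications of Lemma 6(i), so the total is $\tilde O(1/\epsilon)$.

The extra register stays unentangled with $\psi_i$, so the intermediate measurements do not affect it. Its final state is proportional to $\sum_te^{\mathrm it\Sigma/k}|t\rangle$. The inverse Fourier transform gives $\Sigma/k$ to within $\epsilon/(2k)$ with probability at least $9/10$. Then (4) gives $|\Omega|$ to within a factor $1+\epsilon$.

There are polynomially many operations in $n/\epsilon$, each with negligible error, so their total effect is negligible. The exceptional event of Lemma 1 is negligible too, and the bias of the sample adds at most $1/10$ to the failure probability. The algorithm thus succeeds with probability at least $3/4$.

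Finally, a stage that releases $q$ elements has $\tilde O(\sqrt q)$ steps and $\lambda=\tilde O(n/q)$. Its running time is
$$\tilde O\big(\sqrt q\cdot\epsilon^{-1}\cdot n\sqrt{n/q}\,\big)=\tilde O(n^{3/2}/\epsilon).$$
There are $O(\log n)$ stages. Capping all loops makes this bound hold on every run. □

*Proof of Theorem 2.* It suffices to generate the sample. An initial linear extension is found by depth-first search. This makes $O(n)$ searches for an unvisited successor and takes time $\tilde O(n^{3/2})$.

We then run the random-to-random chain. A transition draws positions $a,b\in[n]$ independently and uniformly. It visits the adjacent pairs of positions from $a$ to $b$ in order, and swaps each pair whose elements are incomparable. From any initial state, the chain is within total variation distance $1/20$ of uniform after $O(n\log n)$ transitions [Wang, 2026, Theorem 1.1].

Keep the current extension in a balanced search tree indexed by position, and suppose $a<b$, the other case being symmetric. The element at position $a$ moves right until it meets a successor, that successor continues, and so on up to position $b$. The moving elements are totally ordered in $P$, so there are at most $h$ of them. By searching ranges of doubling length, a stopping position at distance $d$ is found in time $\tilde O(\sqrt d)$. The distances sum to at most $n$. By the Cauchy–Schwarz inequality, a transition takes time $\tilde O(\sqrt{nh})$, and the sample takes time $\tilde O(n^{3/2}\sqrt h)$. The algorithm need not know $h$. □

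Since $h\le n$, the running time is always $\tilde O(n^2+n^{3/2}/\epsilon)$. For every $\epsilon\ge n^{-1/2}$, this is nearly linear in the size of the table that represents $P$.

## 6 A Lower Bound

The dependence on $n$ in Theorem 1 is optimal up to logarithmic factors. The same holds for Theorem 2 at polylogarithmic height.

**Proposition 1.** *Computing a $(2/5,1/4)$-approximation of the number of linear extensions requires $\Omega(n^{3/2})$ quantum queries and $\Omega(n^2)$ classical queries to the order. This holds for orders of height at most two, even if a uniform linear extension is given.*

*Proof.* Suppose we can query the adjacency matrix of a graph on $[n]$ that is promised to be a matching with $s$ or $s+1$ edges. Draw a uniform total order $L$ on $[n]$, and orient each edge according to $L$. The result is a partial order of height at most two, and a query to it costs one query to the graph. Conditionally on this order, $L$ is a uniform linear extension. The number of linear extensions is $n!/2^s$ or $n!/2^{s+1}$, and a $(2/5,1/4)$-approximation tells these apart, as $(7/5)^2<2$.

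For $s=0$ this is unstructured search among $\binom n2$ bits, which gives the classical bound. For the quantum bound, take $s=\lfloor n/4\rfloor$ and relate two matchings if they differ by one edge. Each smaller matching is related to $m_0=\binom{n-2s}{2}$ larger ones, and each larger matching to $m_1=s+1$ smaller ones. For a given matching, its related matchings differ from it in distinct single bits. In this situation the adversary theorem [Ambainis, 2002] gives a lower bound of $\Omega(\sqrt{m_0m_1})=\Omega(n^{3/2})$ queries. □

## 7 Concluding Remarks

We showed that, on a quantum computer, one run of a Markov chain can replace the $O(\epsilon^{-2}n^2\log^2n)$ runs of the reduction of Talvitie *et al.* [2017]. The remaining work has an optimal exponent in $n$. The sample makes every annealing distribution uniform on average, and this is why randomly pinned elements keep the transitions short.

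Two gaps remain. For orders of linear height, our bound for generating the sample is quadratic, and we do not know whether time $\tilde O(n^{3/2})$ suffices at every height. Also, our lower bound concerns constant $\epsilon$ and leaves the optimal joint dependence on $n$ and $\epsilon$ open.
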